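# Revisiting COPA: Short Proofs for Certifying Offline Reinforcement Learning against Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

COPA (Wu et al., 2022) certifies offline reinforcement learning (RL) against poisoning by letting subpolicies, trained on disjoint data, vote over recent states. Its main result gives sound certificates for three voting protocols, shows that three of the certificates are tight, and shows that tight certification of the possible actions under temporal voting is NP-complete. We give a short proof of the whole result: (1) one inequality yields the temporal certificates and the tightness of the fixed-window threshold; (2) a signed margin reduces dynamic window selection to a single comparison; (3) a direct reduction, with no filler actions or repair step, proves hardness already at window size three. The reduction also settles the two cases that COPA left open: tight certification for its dynamic protocol is NP-complete for action sets and coNP-complete for action stability.

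## 1 Introduction

An offline RL agent learns from logged trajectories, so an adversary who edits the log can change its behavior. Wu et al. (2022) introduced COPA to bound this effect. They study per-state (PARL), temporal (TPARL), and dynamic temporal (DPARL) partition aggregation. Their main result is a family of certification, tightness, and hardness theorems, collected in their Table 1. We prove every entry of that table. The only external result we use is the NP-completeness of exact cover by 3-sets.

**Certification.** The original proofs compute the effect of an attack separately for each TPARL statement. They then analyze DPARL twice, once through a decomposition into predicates and once through the poisoned winners and runners-up. We bound the effect of an attack once, for any score that adds over subpolicies. We also observe that DPARL maximizes a signed margin over all pairs of an action and a window. One comparison of two such pairs then gives both DPARL certificates.

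**Hardness.** The largest simplification is in the hardness theorem. For a set cover instance with $n$ elements and $m$ sets, the original reduction uses a window of size $nm$, three families of subpolicies, and $m^2n$ filler actions. It needs a repair procedure to turn an attack into a cover, and it queries a separate instance for each budget. In our reduction, $K$ subpolicies with three votes each must account for $3K$ actions. No vote can be wasted, so a successful attack already is a cover.

**Technical Contributions.**

- We give a short, self-contained proof of the six COPA certificates and the three tightness claims.
- We prove the TPARL hardness theorem by a many-one reduction with window size three.
- As a by-product, we show that neither DPARL certificate can be made tight in polynomial time unless $\mathsf P=\mathsf{NP}$.

## 2 Related Work

Partition aggregation is due to Levine & Feizi (2021), with refinements by Wang et al. (2022) and Rezaei et al. (2023). Ghitu & Wicker (2026) certify it against targeted attacks in language generation. For offline RL, Liu et al. (2025) obtain different certificates from differential privacy. The closest work is Wu et al. (2022), whose proofs are the only earlier ones we know for these theorems. The protocols and certificate formulas below are theirs.

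Replacing subpolicies is a form of bribery in elections (Faliszewski et al., 2009). Sorting voters by how far they can move a margin is standard there (Lin, 2011; Xia, 2012), and COPA uses the same idea, so we claim no novelty for Lemma 2. Exact cover is also a standard source of hardness for bribery, and Lin (2011) shows that bribery in 3-approval elections is NP-complete. From COPA's reduction we keep the idea of padding every rival to the highest count that the target can reach.

## 3 Certification Criteria

**Poisoning Attacks.** The action set $\mathcal A$ is finite and totally ordered, with $|\mathcal A|\ge2$. An attack replaces the set $D$ of training trajectories by a set $\widetilde D$. Its *size* is the cardinality of their symmetric difference. Fix a state history $s_0,\dots,s_t$, and let $a$ be the action of the clean policy on it. A tilde marks a quantity after the attack.

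**Definition 1 (Per-State Action Stability).** An integer $K\ge0$ is a *tolerable poisoning threshold* if the poisoned policy plays $a$ under every attack of size at most $K$.

**Definition 2 (Possible Action Set).** A *possible action set* for budget $K$ is a set that contains the poisoned policy's action under every attack of size at most $K$.

Possible action sets certify the cumulative reward in a deterministic environment. The poisoned rollout is one of the paths that take an action from the current set at each step, so the least reward among these paths is a lower bound.

## 4 Certification Process

**Overview of Theoretical Results.** Table 1 matches our statements with the original ones.

*Table 1: Statements proved here, with the numbering of Wu et al. (2022) in brackets.*

| Criterion | PARL | TPARL | DPARL |
|---|---|---|---|
| Per-state action | Thm. 1 [Thm. 8] | Thm. 1 [Thm. 1] | Thm. 1 [Thm. 3] |
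| Analysis | tight [Prop. 9] | tight [Prop. 2] | coNP-complete, Thm. 4 [open] |
| Cumulative reward | Thm. 2 [Thm. 4] | Thm. 2 [Thm. 5] | Thm. 2 [Thm. 7] |
| Analysis | tight [Thm. 13(2)] | NP-complete, Thm. 3 [Thm. 6] | NP-complete, Thm. 3 [open] |

### 4.1 Training Protocol

A fixed hash of each trajectory splits $D$ into parts $D_1,\dots,D_u$. A deterministic learner $\mathcal M_0$ produces the subpolicies $\pi_i=\mathcal M_0(D_i)$.

As in COPA, a certificate sees only the clean subpolicies, so tightness is measured over all learners that produce them. Let $R(K)$ be the set of actions played under some such learner and some attack of size at most $K$. Then $R(K)$ is the smallest possible action set, and $K$ is tolerable exactly when $R(K)=\{a\}$. For tightness and hardness we assume, as COPA does, that the attacker can find a new trajectory that hashes to any given part.

### 4.2 Aggregation Protocols

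Record the votes on the last $T$ states in a table with entries $x_{ij}=\pi_i(s_{t-j+1})$, for $1\le i\le u$ and $1\le j\le T$. Row $x_i$ belongs to subpolicy $i$. *Window $w$* consists of the first $w$ columns, and $n_b^w$ counts the entries equal to $b$ in it. Action $b$ *beats* $c\neq b$ in this window if
$$n_b^w-n_c^w+\mathbf 1[b<c]>0 .$$
The *winner* of the window is the action that beats all others.

- **PARL** has $T=1$ and plays the winner of window $1$.
- **TPARL** with window size $W$ has $T=\min\{W,t+1\}$ and plays the winner of window $T$.
- **DPARL** with maximum window size $W_{\max}$ has $T=\min\{W_{\max},t+1\}$. Let $\Delta^w$ be the difference between the two highest counts in window $w$, divided by $w$. DPARL plays the winner of a window that maximizes $\Delta^w$. Among tied windows it prefers a smaller winner, as in Appendix F.5 of Wu et al. (2022).

In each protocol, $W'$ denotes the window used on the clean table.

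### 4.3 Certification of Per-State Action Stability

For a nonnegative vector $g\in\mathbb Z^u$, let $S_p(g)$ be the sum of its $\min\{p,u\}$ largest entries. Maxima over $p$ range over $0\le p\le u$, and an empty minimum is $+\infty$.

For $b\ne c$, define a vector $h_{c,b}$ and a number $\delta_{c,b}$ by
$$(h_{c,b})_i=\sum_{j\le W'}\bigl(1+\mathbf 1[x_{ij}=c]-\mathbf 1[x_{ij}=b]\bigr),\qquad \delta_{c,b}=n_c^{W'}-n_b^{W'}-\mathbf 1[b<c].$$

**Definition 3 ($L$ for DPARL).** For a window $w\ne W'$ and actions $b,c\ne a$, let $b^\#=\arg\max_{e\ne b}n_e^w$, and put
$$\begin{aligned}
\sigma_j(e)&=W'\,\mathbf 1[j\le w]\bigl(\mathbf 1[e=b]-\mathbf 1[e=b^\#]\bigr)-w\,\mathbf 1[j\le W']\bigl(\mathbf 1[e=a]-\mathbf 1[e=c]\bigr),\\
F&=\sum_{i,j}\sigma_j(x_{ij})=W'(n_b^w-n_{b^\#}^w)-w(n_a^{W'}-n_c^{W'}),\\
g_i&=\sum_j\bigl(\max_e\sigma_j(e)-\sigma_j(x_{ij})\bigr),\\
L_{b,c}^w&=\max\{p: F+S_p(g)<\mathbf 1[b>a]\}.
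\end{aligned}$$

This is COPA's Definition 4. The sum printed there has an off-by-one index; we index it so that window $w$ has exactly $w$ states.

**Theorem 1.** *Let*
$$\overline K=\min_{b\ne a}\max\{p:S_p(h_{a,b})\le\delta_{a,b}\}.$$

1. *For PARL and TPARL, $\overline K$ is a tolerable poisoning threshold. It is tight: for some learner with the same clean subpolicies, an attack of size $\overline K+1$ changes the action. For PARL, $\overline K=\min_{b\ne a}\lfloor\delta_{a,b}/2\rfloor$.*
2. *For DPARL, $\min\{\overline K,\ \min_{w\ne W',\,b\ne a,\,c\ne a}L_{b,c}^w\}$ is a tolerable poisoning threshold.*

### 4.4 Certification of Cumulative Reward Bound

**Theorem 2.** *Let $A(K)=\{b: S_K(h_{c,b})>\delta_{c,b}\text{ for all }c\ne b\}$.*

1. *For PARL, $R(K)=\bigl\{b:\sum_c\max\{n_c^1-n_b^1-K+\mathbf 1[c<b],0\}\le K\bigr\}$.*
2. *For TPARL, $R(K)\subseteq A(K)$.*
3. *For DPARL, $R(K)\subseteq\{a\}\cup A(K)\cup\{b\ne a:\min_{w\ne W',\,c\ne a}L_{b,c}^w<K\}$.*

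*Remark.* Theorems 1 and 2 are proved together in Appendices A.2–A.4. Part 3 is slightly stronger than the original statement, which has "$\le K$".

In the next two theorems, the input consists of the ordered actions, the history, the vote table, and $K$.

**Theorem 3.** *For TPARL, deciding whether a given action lies in the smallest possible action set $R(K)$ is NP-complete, even when $W=3$. The same holds for DPARL, even when $W_{\max}=3$.*

**Theorem 4.** *For DPARL, deciding whether $K$ is a tolerable poisoning threshold is coNP-complete, even when $W_{\max}=4$.*

*Remark.* The proofs are in Appendices A.5 and A.6. Computing $R(K)$ amounts to $|\mathcal A|$ membership tests, so Theorem 3 contains COPA's hardness theorem. Theorem 4 is not needed for any of the original results.

## 5 Conclusions

The guarantees of COPA follow from elementary counting in the table of votes, and its hardness theorem needs a table with only three columns. The same table shows that tight certification is intractable for dynamic windows. Our reductions, like the original one, use a growing number of actions, so they do not rule out exact certification for small action sets.

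## A Proofs

### A.1 Poisoning as Rewriting Rows

**Lemma 1.** *An attack of size at most $K$ changes at most $K$ subpolicies. Conversely, any $k$ subpolicies can be replaced by arbitrary policies through an attack of size $k$, for some learner with the same clean subpolicies.*

*Proof.* Each added or removed trajectory affects one part. For the converse, add one new trajectory to each chosen part. The enlarged parts differ from each other and from all clean parts, so we may define the learner freely on them. ∎

All attacks that we construct use constant policies, so they remain valid when the history repeats a state.

**Lemma 2.** *Let $y^*$ maximize $f:\mathcal A^T\to\mathbb Z$, and define the gains $g_i=f(y^*)-f(x_i)$. If $\tilde x$ differs from $x$ in at most $K$ rows, then*
$$\sum_i f(\tilde x_i)\le\sum_i f(x_i)+S_K(g).$$
*Equality holds when the $\min\{K,u\}$ rows of largest gain are replaced by $y^*$.*

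*Proof.* Rewriting row $i$ adds at most $g_i\ge0$ to the sum, and rewriting it as $y^*$ adds exactly $g_i$. ∎

### A.2 Certification and Tightness in TPARL

For $b\ne c$, apply Lemma 2 to $f(y)=\sum_{j\le W'}(\mathbf 1[y_j=b]-\mathbf 1[y_j=c])$ and $y^*=(b,\dots,b)$. The gains are $h_{c,b}$, so every attack of size at most $K$ satisfies
$$\tilde n_b^{W'}-\tilde n_c^{W'}+\mathbf 1[b<c]\le S_K(h_{c,b})-\delta_{c,b}.\tag{1}$$
The left side is positive exactly when $b$ beats $c$ after the attack. This gives all three claims.

- *Action set.* The poisoned winner beats every other action, so it lies in $A(K)$.
- *Threshold.* If $K\le\overline K$, then (1) with $c=a$ shows that no action beats $a$.
- *Tightness.* Let $b$ attain the minimum defining $\overline K$. Since $S_u(h_{a,b})=uW'+n_a^{W'}-n_b^{W'}>\delta_{a,b}$, we have $\overline K+1\le u$. By Lemmas 1 and 2, an attack of size $K=\overline K+1$ attains equality in (1) with $c=a$. It makes $b$ beat $a$. ∎

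### A.3 Certification and Tightness in PARL

Write $n_b=n_b^1$. PARL is TPARL with $W=1$, so $\overline K$ is a tight threshold. The $n_a$ rows that vote for $a$ have the largest possible gain, $2$. Hence $S_p(h_{a,b})=2p$ for $p\le n_a$. Since $2n_a>\delta_{a,b}$, the inner maximum in $\overline K$ is $\lfloor\delta_{a,b}/2\rfloor$.

For the action set, fix $b$ and put $r_c=\max\{n_c-n_b-K+\mathbf 1[c<b],0\}$. If $b$ wins after an attack, then $\tilde n_c+\mathbf 1[c<b]\le\tilde n_b\le n_b+K$. So at least $r_c$ rows voting for $c$ were rewritten, and $\sum_c r_c\le K$.

Conversely, suppose $\sum_c r_c\le K$. Then $r_b=0$ and $r_c\le n_c$ (by definition if $K\ge1$, and because $r_c=0$ if $K=0$). Switch $\min\{K,u-n_b\}$ other votes to $b$, including at least $r_c$ votes for each $c$. Either $b$ now has every vote, or $\tilde n_b=n_b+K\ge\tilde n_c+\mathbf 1[c<b]$ for all $c\ne b$. In both cases $b$ wins. ∎

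### A.4 Certification in DPARL

Define the *signed margin* $m(b,w)=\min_{c\ne b}(n_b^w-n_c^w)/w$.

**Lemma 3.** *The action and window chosen by DPARL maximize $m$, and no maximizing pair has a smaller action.*

*Proof.* An action with the most votes in window $w$ has margin $\Delta^w\ge0$, and every other action has negative margin. Ties within and between windows go to the smaller action. ∎

On the clean table, Lemma 3 gives $F\le wW'\bigl(m(b,w)-m(a,W')\bigr)<\mathbf 1[b>a]$. So $p=0$ is admissible in Definition 3, and $L_{b,c}^w$ is well defined.

Suppose an attack of size at most $K$ makes DPARL play $b\ne a$ from window $w$. If $w=W'$, Appendix A.2 gives $b\in A(K)$ and $K>\overline K$. Otherwise, let $c$ attain the minimum in $\tilde m(a,W')$. By Lemma 3,
$$\frac{\tilde n_b^w-\tilde n_{b^\#}^w}{w}\ \ge\ \tilde m(b,w)\ \ge\ \tilde m(a,W')\ =\ \frac{\tilde n_a^{W'}-\tilde n_c^{W'}}{W'},$$
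and the middle inequality is strict if $b>a$. Multiply by $wW'$ to compare integers, and apply Lemma 2 to $f(y)=\sum_j\sigma_j(y_j)$:
$$\mathbf 1[b>a]\le\sum_{i,j}\sigma_j(\tilde x_{ij})\le F+S_K(g).$$
Hence $K>L_{b,c}^w$. This proves Theorem 1(2) and Theorem 2(3). ∎

### A.5 Hardness of the Tight Possible Action Set

*Proof of Theorem 3.* By Lemma 1, a witness is a table that differs from $x$ in at most $K$ rows, has equal columns at equal states, and yields the given action. So the problem is in NP.

We reduce from *exact cover by 3-sets*: given a set $E$ of $3K\ge3$ elements and a family of three-element subsets, called triples, decide whether $K$ of the triples cover $E$. This problem is NP-complete (Karp, 1972; Garey & Johnson, 1979, problem SP2).

Let $d_e$ be the number of triples that contain $e$. We may assume $d_e\le K$ for all $e$, since adding a triple of three new elements raises $K$ by one and preserves the answer.

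The actions are the elements of $E$ and a target $z$, which is last in the order. The budget is $K$. Over three distinct states, take

- the rows $(p,q,r)$, $(q,r,p)$, $(r,p,q)$ for each triple $\{p,q,r\}$;
- $K-d_e$ rows $(e,e,e)$ for each $e\in E$.

Each column contains each element exactly $K$ times. Thus there are $3K^2$ rows, with $n_e^w=Kw$ and $n_z^w=0$.

Suppose $z\in R(K)$. Under either protocol, $z$ wins some window $w$ after the attack. It has at most $Kw$ votes there and loses ties, so every element has lost a vote. Hence all $3K$ elements occurred in the rewritten rows. There are at most $K$ such rows, each of length three, so none repeats an element. They therefore come from $K$ triples that cover $E$.

Conversely, given a cover, rewrite one row of each of its triples as $(z,z,z)$. In window $3$, the target has $3K$ votes and each element has $3K-1$, so TPARL plays $z$. In no window does an element have more votes than $z$. So $\tilde m(e,w)\le0<\tilde m(z,3)$ for all $e$ and $w$, and DPARL also plays $z$. ∎

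### A.6 Hardness of the Tight Threshold in DPARL

*Proof of Theorem 4.* A poisoned table as in Appendix A.5 that yields a different action refutes tolerability, so the problem is in coNP.

For hardness, take the table of Appendix A.5, and put $V=E\cup\{z\}$ and $C=3K^2-2K$. Add $K$ rows $(z,z,z)$, which makes $C+3K$ rows in all. Prefix every row with a new action $a$, first in the order. Finally, add $C$ rows $(v,v,v,v)$ for each $v\in V$. For $1\le w\le4$,
$$n_a^w=C+3K,\qquad n_v^w=Cw+K(w-1)\quad(v\in V).$$
Thus $m(a,1)=3K$ and $m(v,w)\le0$, so the clean action is $a$. We show that an attack of size at most $K$ can change it if and only if a cover exists.

Every such attack leaves $\tilde m(a,1)\ge3K-2K=K$. If DPARL plays $v\in V$ from window $w$, Lemma 3 therefore gives $\tilde m(v,w)>K$. The members of $V$ start level and $v$ gains at most $Kw$ votes, so each of the other $3K$ members has lost a vote. A row contains three distinct members of $V$ if it comes from a triple, and only one otherwise. The rewritten rows thus come from $K$ disjoint triples, which cover $E$.

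Conversely, given a cover, rewrite one row of each of its triples as $(z,z,z,z)$. Then $\tilde n_a^w=C+2K$ and $\tilde n_z^w\ge C+K$, so $\tilde m(a,w)\le K$ for all $w$. In window $4$, the action $z$ has $4C+7K$ votes, and every other action has at most $4C+3K-1$. Hence $\tilde m(z,4)>K$, and DPARL no longer plays $a$. ∎
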